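# A short consistency proof for wavelet density estimation from a stratified size-biased sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Ramírez and Vidakovic states that a linear wavelet estimator built from a stratified size-biased sample is consistent in mean integrated squared error. It assumes that the density is square integrable, that its ratio to each biasing function is bounded, and that the number of coefficients in each stratum tends to infinity more slowly than the stratum size. We derive the theorem from one variance inequality and one algebraic identity. With known normalizing constants, the proof works for every orthonormal scaling function. With estimated constants, a case the original proof does not treat, it works for every bounded, compactly supported one. An example shows that boundedness cannot be dropped.

**Key words:** Size-biased data; Wavelet density estimation; Consistency; Self-normalization.

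## 1 Introduction

A sample is size-biased if some values are more likely to be recorded than others. Instead of the density of interest $f$, the observations then follow the density

$$f^Y(y)=\frac{g(y)f(y)}{\mu},\qquad \mu=\int g(y)f(y)\,dy<\infty, \tag{1}$$

where $g>0$ is a known biasing function. Fiber lengths and inter-event times are classical examples. In a stratified sample, $f$ is common to all strata but $g$ changes from one to another. Since $\mu$ depends on $f$, it has to be estimated. Cox (1969) uses the harmonic mean $\hat\mu$ of the observed values of $g$.

Jones (1991) studies a kernel estimator of $f$, and Efromovich (2004) obtains sharp minimax results with Fourier series. Ramírez and Vidakovic (2009) propose a wavelet estimator for stratified samples, and their main result, Theorem 3.1, is its consistency in mean integrated squared error (MISE). Later, Chesneau et al. (2012) consider associated stratified samples, Cutillo et al. (2014) derive asymptotic MISE formulae, and Liu and Xu (2016) study $\mathcal L_p$-consistency. Montoril et al. (2021) give MISE rates for smooth densities. They assume, as does Efromovich (2004), that $g$ is bounded away from zero and infinity. The theorem of Ramírez and Vidakovic has no such assumption.

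The original proof finds the mean and bounds the variance of each empirical coefficient, expands the squared error in the full wavelet basis, and adds up the errors of the strata. It leaves two gaps. First, the estimator is defined with $\hat\mu$ but analyzed with $\mu$. Second, the formula that adds up the strata omits the cross products of their biases. The first gap is the more serious, because under the hypotheses of the theorem $\hat\mu$ may have infinite mean at every sample size.

In this paper we give a shorter argument with neither gap. If $\hat f$ is the estimator in one stratum and $\bar f$ is its version with known $\mu$, then

$$\hat f=\bar f+\left(1-\frac{\mu}{\hat\mu}\right)\hat f .$$

Both $\bar f$ and $\mu/\hat\mu$ are sample means, so one variance inequality controls both. The remaining factor $\hat f$ is a convex combination of kernels, so its norm has a deterministic bound. The triangle inequality does the rest. The proof needs no mother wavelet, no expansion of the squared error, no formula for the MISE of a mixture, and no moment of $\hat\mu$.

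The ingredients are known. This way of handling a random denominator is standard for particle filters and importance sampling; see Crisan and Doucet (2002) and Agapiou et al. (2017, Theorem 2.1), who treat bounded scalar test functions. The variance inequality is the vector form of the bound that Ramírez and Vidakovic apply to a single coefficient. Projection kernels are discussed in Härdle et al. (1998). Our contribution is to combine these into a complete proof, and to identify the condition on the scaling function that the theorem needs. No result of these papers is used without proof.

Section 2 defines the estimator for a single biasing function. Section 3 turns to stratified samples and states the results. Section 4 gives two examples that delimit the hypotheses, and Section 5 contains some final comments. The proofs of the theorems are in the Appendix.

## 2 Wavelet density estimator

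Let $f\in\mathcal L_2([0,1])$ be a density, extended by zero to $\mathbb R$, and let $\|\cdot\|$ be the norm of $\mathcal L_2(\mathbb R)$. Let $\phi$ be the real scaling function of an orthonormal multiresolution analysis. Thus the functions $\phi_{j,k}(y)=2^{j/2}\phi(2^jy-k)$, $k\in\mathbb Z$, form an orthonormal basis of a space $V_j$, and the spaces $V_j$ increase and have dense union. If $P_j$ is the orthogonal projection on $V_j$, it follows that $\|f-P_jf\|$ decreases to zero. All resolution levels below are nonrandom, nonnegative integers.

Given i.i.d. observations $Y_1,\dots,Y_n$ from (1), the linear estimator at level $j$ is

$$\hat f_j=\sum_k\hat c_{j,k}\phi_{j,k},\qquad \hat c_{j,k}=\frac{\hat\mu}{n}\sum_{i=1}^n\frac{\phi_{j,k}(Y_i)}{g(Y_i)},\qquad \hat\mu=\frac{n}{\sum_{i=1}^n 1/g(Y_i)}.$$

In terms of the kernel $K_j(y)=\sum_k\phi_{j,k}(y)\phi_{j,k}\in V_j$, it is the weighted average

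$$\hat f_j=\frac{\sum_{i=1}^n K_j(Y_i)/g(Y_i)}{\sum_{i=1}^n 1/g(Y_i)}. \tag{2}$$

The function $\theta(x)=\sum_k\phi(x-k)^2$ has period one and satisfies $\int_0^1\theta=\|\phi\|^2=1$. Put

$$A=(\operatorname{ess\,sup}\theta)^{1/2}.$$

This constant is finite whenever $\phi$ is bounded and compactly supported, as it is for the Haar, Daubechies, Symmlet and Coiflet families. We have

$$\int_0^1K_j(y)f(y)\,dy=P_jf,\qquad \int_0^1\|K_j(y)\|^2dy=2^j,\qquad \|K_j(y)\|\le A\,2^{j/2}\ \text{ a.e.} \tag{3}$$

In the first relation, both sides lie in $V_j$ and have the same inner product with each $\phi_{j,k}$. The other two follow from $\|K_j(y)\|^2=2^j\theta(2^jy)$.

## 3 Extension to stratified size-biased data

Consider a fixed number $M$ of strata. Stratum $m$ supplies $n_m$ i.i.d. observations from (1), with biasing function $g_m$ and normalizing constant $\mu_m$. Let $\hat f_{m,J(m)}$ be the estimator (2) computed from this stratum at level $J(m)$. The combined estimator is

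$$\hat f_J=\sum_{m=1}^M\alpha_m\hat f_{m,J(m)},\qquad \alpha_m=\frac{n_m}{n_1+\dots+n_M},\qquad J=\min_m J(m). \tag{4}$$

For any estimator $\hat f$, write $\mathrm{MISE}(\hat f)=\mathbb E\int_0^1(\hat f-f)^2$.

**Theorem 3.1.** *Suppose that $f\in\mathcal L_2([0,1])$, that $\mu_mf/g_m\le B$ on $(0,1)$ for every $m$, and that $A<\infty$. Then*

$$\mathrm{MISE}(\hat f_J)^{1/2}\le(1+A)\sum_{m=1}^M\alpha_m\sqrt{\frac{B\,2^{J(m)}}{n_m}}+\|f-P_Jf\|. \tag{5}$$

*In particular, $\mathrm{MISE}(\hat f_J)\to0$ provided that*

$$J(m)\to\infty\quad\text{and}\quad 2^{J(m)}/n_m\to0\qquad\text{for every } m. \tag{6}$$

*If the true constants $\mu_m$ are used instead of their estimates, the same conclusions hold for every scaling function, with the factor $1+A$ replaced by $1$.*

**Remark.** Ramírez and Vidakovic write (6) as $k(n_m)\to\infty$ and $k(n_m)/n_m\to0$, where $k(n_m)$ is the number of coefficients in stratum $m$. On the line, this number is finite when $\phi$ has compact support, say in $[0,l]$ with $l$ an integer. Only the indices $-l<k<2^{J(m)}$ can then contribute, and by the second relation in (3) at least $2^{J(m)}$ of them do. Hence

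$$2^{J(m)}\le k(n_m)\le2^{J(m)}+l,$$

and the two formulations are equivalent. For periodized wavelets, $k(n_m)=2^{J(m)}$ exactly. In that case (3) holds in $\mathcal L_2([0,1])$ with $A=\operatorname{ess\,sup}_x\sum_k|\phi(x-k)|$, and the proof is unchanged.

The original statement names no condition on $\phi$. Example 2 below shows that, with estimated constants, it is false for every compactly supported $\phi$ with $A=\infty$. So Theorem 3.1 covers all compactly supported scaling functions for which the statement is true.

The second theorem of Ramírez and Vidakovic concerns the regularized estimator. Choose levels $J_0(m)<J(m)$, and expand $\hat f_{m,J(m)}$ in the scaling functions of level $J_0(m)$ and the wavelets of levels $J_0(m),\dots,J(m)-1$. Hard thresholding deletes the wavelet terms with small coefficients, and the thresholds may depend on the data. Call the result $\tilde f_{m,J(m)}$, and put

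$$\tilde f_J=\sum_{m=1}^M\alpha_m\tilde f_{m,J(m)},\qquad J_0=\min_m J_0(m).$$

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, $\mathrm{MISE}(\tilde f_J)^{1/2}$ is at most the right side of (5) plus $\|f-P_{J_0}f\|$. In particular, $\mathrm{MISE}(\tilde f_J)\to0$ if (6) holds and $J_0\to\infty$.*

Both results are proved in the Appendix.

## 4 Examples

The proofs do not depend on the following examples. In both, $M=1$ and $f$ is the uniform density on $[0,1]$.

**Example 1.** Here Theorem 3.1 applies although $\hat\mu$ has infinite mean. Let

$$g(y)=\frac{1}{y\log^2(e/y)}.$$

Then $\mu=1$ and $\mu f/g\le4/e$. Also, $\mathbb P(Y_1\le\varepsilon)=1/\log(e/\varepsilon)$, and $g$ decreases on $(0,1/e)$. If all observations are at most $\varepsilon<1/e$, then $\hat\mu\ge g(\varepsilon)$. Therefore, for every $n$,

$$\mathbb E\hat\mu\ge\frac{1}{\varepsilon\log^{n+2}(e/\varepsilon)}\longrightarrow\infty\qquad(\varepsilon\to0).$$

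Thus the passage from $\mu$ to $\hat\mu$ cannot be justified by bounding the mean squared error of $\hat\mu$.

**Example 2.** Let $\phi$ be compactly supported with $A=\infty$, so that $\phi$ is not essentially bounded. We construct $g$ such that $\mu f/g$ is bounded, but $\mathrm{MISE}(\hat f_j)=\infty$ for every $n$ and all large $j$.

Integer shifts and a change of sign of $\phi$ do not alter the estimator. We may therefore assume that $\phi$ vanishes outside $[0,l]$, with $l$ a positive integer, and is essentially unbounded above. For integers $j\ge l$ and $r\ge1$, the set $E_{j,r}=\{\phi_{j,0}>2^r\}$ lies in $[0,1]$ and has Lebesgue measure $|E_{j,r}|>0$. Define

$$g=1+\sum_{j\ge l}\sum_{r\ge1}\frac{\mathbf 1_{E_{j,r}}}{j^2r^2|E_{j,r}|}.$$

This function is integrable on $[0,1]$, and we set it equal to $1$ on the null set where the series diverges. Since $g\ge1$, we have $\mu f/g\le\mu<\infty$.

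With probability at least $(\mu j^2r^2)^{-n}$, all observations fall in $E_{j,r}$. On that event the weighted average $\hat c_{j,0}$ exceeds $2^r$. As $\phi_{j,0}$ is a unit vector supported in $[0,1]$, the Cauchy–Schwarz inequality then gives

$$\int_0^1(\hat f_j-f)^2\ge\left(\hat c_{j,0}-\int_0^1\phi_{j,0}\right)^2\ge(2^r-1)^2.$$

Hence $\mathrm{MISE}(\hat f_j)\ge(2^r-1)^2(\mu j^2r^2)^{-n}$ for every $r$. Letting $r\to\infty$ proves the claim.

## 5 Concluding remarks

Under the assumptions of Theorem 3.1, consistency reduces to the variance of a sample mean, even when the normalizing constants are estimated. The argument also gives the finite-sample bound (5), and it uses no independence between strata.

When $A<\infty$, the same proof allows a weaker condition on the biasing functions. It is enough that $\rho_m=\mu_m\int_0^1f/g_m$ be finite; this is the relative coefficient of difficulty of Efromovich (2004). Bounding $\|h\|$ by its essential supremum in the middle term of (7) below yields (5) with $2A\sqrt{\rho_m}$ in place of $(1+A)\sqrt B$ in the $m$th summand.

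## 6 Appendix: Proofs of consistency

Write $\|U\|_*=(\mathbb E\|U\|^2)^{1/2}$ for a random function $U$. This is a norm, and $\mathrm{MISE}(\hat f)^{1/2}\le\|\hat f-f\|_*$.

**Proof of Theorem 3.1.** Fix a stratum, omit its index, and let $j$ be its level. For a square integrable map $h$ from $[0,1]$ to $\mathbb R$ or to $V_j$, define

$$S(h)=\frac1n\sum_{i=1}^n\frac{\mu\,h(Y_i)}{g(Y_i)}.$$

By (1), each summand has mean $\int_0^1hf$. The centered summands are independent, hence orthogonal, and a variance is at most the second moment. Therefore

$$\mathbb E\left\|S(h)-\int_0^1hf\right\|^2\le\frac1n\int_0^1\frac{\mu f}{g}\,\|h\|^2\le\frac Bn\int_0^1\|h\|^2, \tag{7}$$

where $\|\cdot\|$ is the absolute value if $h$ is real.

Equation (2) says that $S(1)\hat f_j=S(K_j)$, so

$$\hat f_j-f=\big(S(K_j)-P_jf\big)+\big(1-S(1)\big)\hat f_j+\big(P_jf-f\big). \tag{8}$$

Since $\hat f_j$ is a convex combination of the $K_j(Y_i)$, (3) gives $\|\hat f_j\|\le A2^{j/2}$ almost surely. Apply (7) with $h=K_j$ to the first term of (8), using (3), and with $h=1$ to the second. This yields

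$$\|\hat f_j-f\|_*\le\sqrt{\frac{B2^j}{n}}+A2^{j/2}\sqrt{\frac Bn}+\|f-P_jf\|. \tag{9}$$

Now $\hat f_J-f=\sum_m\alpha_m(\hat f_{m,J(m)}-f)$ and $\|f-P_{J(m)}f\|\le\|f-P_Jf\|$. The triangle inequality gives (5), whose right side tends to zero under (6).

If the true $\mu$ is used, the estimator in the stratum is $S(K_j)$. The middle terms of (8) and (9) are then absent, and $A$ plays no role. □

**Proof of Theorem 3.2.** For a given sample, $\tilde f_{m,J(m)}=T\hat f_{m,J(m)}$, where $T$ is the orthogonal projection on the closed span of $V_{J_0(m)}$ and the retained wavelets. Since $T$ is a contraction and its range contains $V_{J_0}$,

$$\|\tilde f_{m,J(m)}-f\|\le\|T(\hat f_{m,J(m)}-f)\|+\|Tf-f\|\le\|\hat f_{m,J(m)}-f\|+\|P_{J_0}f-f\|.$$

Take root mean squares, apply (9), and sum over the strata with weights $\alpha_m$. □
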